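# The memory cost of parallel scheduling beyond task trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the execution of weighted task graphs on $p$ processors that share one memory. Eyraud-Dubois, Marchal, Sinnen and Vivien proved that an algorithm with ratio $\alpha$ for the makespan and ratio $\beta$ for the peak memory must satisfy $\alpha\beta\ge p$, even on trees. We determine how much stronger this bound becomes on two larger classes of graphs.

Call a graph *flexible* if any two independent tasks can be in progress together within a constant multiple of the optimal sequential memory. Trees are flexible with constant 2. For any fixed constant that is at least 3, and any fixed non-integer $\alpha>2$, we prove that the best memory ratio achievable on flexible graphs is
$$\Theta\big(p^{\,1+1/(\lfloor\alpha\rfloor-1)}\big).$$
The lower bound uses a graph derived from the butterfly network. The upper bound is an existence result, independent of the size of the graph.

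We also prove that no such example is series-parallel. Every graph with a series-parallel precedence order has a schedule that meets Graham's makespan bound with at most $p$ times the optimal sequential memory.

**Keywords:** scheduling, task graphs, peak memory, multi-criteria optimization, lower bounds.

## 1 Introduction

A parallel execution of a task graph usually keeps more data alive than a sequential one. When the data are large, this extra memory can decide whether the processors are usable at all. It is therefore important to know how much memory a near-optimal makespan requires.

We work in the model of Eyraud-Dubois, Marchal, Sinnen and Vivien [7]. Tasks communicate through files, and a file occupies memory from the start of its producer to the end of its consumer. A schedule on $p$ processors is compared with the optimal makespan, by a ratio $\alpha$, and with the optimal memory, by a ratio $\beta$. For weighted trees, no algorithm achieves $\alpha\beta<p$ [7, Lemma 2]. A constant makespan ratio thus costs memory at least linear in $p$.

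Can this bound be made superlinear? On unrestricted graphs it can, but for a degenerate reason: overlapping just two tasks may cost arbitrarily much memory, so even a second processor is useless. In a tree, any two independent tasks can be in progress together within twice the sequential memory. We keep only this property, and call a graph *$c$-flexible* if it holds with factor $c$. Up to the value of $c$, these are exactly the graphs on which a second processor can be exploited with constant memory overhead, whatever the processing times (Section 3.3).

We prove the following results.

- **A superlinear lower bound.** For every fixed integer $k\ge1$ and every fixed $\alpha<k+2$, there are 3-flexible graphs on which makespan ratio $\alpha$ requires memory ratio $\Omega(p^{1+1/k})$. On 3-flexible graphs, a memory ratio of $p\log^{O(1)}p$ forces a worst-case makespan ratio of $\Omega(\log p/\log\log p)$ (Theorem 1 and Corollary 1).
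- **A matching upper bound.** For fixed $c$, $k\ge1$ and $\alpha>k+1$, every $c$-flexible graph has a schedule with makespan ratio $\alpha$ and memory ratio $O(p^{1+1/k})$ (Theorem 2). We do not claim a polynomial running time.
- **No superlinear bound for series-parallel graphs.** If the precedence order is series-parallel, then for each integer $1\le q\le p$ there is a schedule with $\beta=q$ and $\alpha=(p+q-1)/q$ (Theorem 3). On these graphs, which include trees, the bound of [7] is within a factor 2 of the truth at each of these memory ratios.

For fixed $c\ge3$, the trade-off on $c$-flexible graphs is therefore a staircase:

| Makespan ratio | Best achievable memory ratio |
|---|---|
| $2<\alpha<3$ | $\Theta(p^2)$ |
| $3<\alpha<4$ | $\Theta(p^{3/2})$ |
| $k+1<\alpha<k+2$ | $\Theta(p^{1+1/k})$ |

Section 2 discusses earlier work and Section 3 fixes the model. The lower bounds are in Section 4, and the schedules are built in Section 5.

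## 2 Background and Related Work

### 2.1 Task trees and task graphs

The optimal sequential memory can be computed in polynomial time for trees [13] and for series-parallel graphs [11]. The parallel trade-off for trees is the subject of [7]. Besides $\alpha\beta\ge p$ for arbitrary weights, that paper proves $\alpha\beta\ge 2p/(\lceil\log p\rceil+2)$ for unit weights. It notes that the first bound is attained by a sequential schedule. Each of its heuristics has either a makespan guarantee of only $p$ or an unbounded memory ratio.

Later work on general graphs computes the largest memory that a schedule can use, and adds edges to limit it [3, 14]. Other work designs heuristics that respect a given memory limit [12]. These studies do not aim at simultaneous approximation ratios.

### 2.2 Multithreaded computations

The closest lower bound is that of Blumofe and Leiserson [5]. They construct computations with small sequential memory for which any substantial speedup needs memory growing with the size of the computation. Our way of charging memory for the overlap of two tasks is in the spirit of their example. Our graphs differ in that each pair of tasks is cheap to overlap.

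For strict computations with stack memory, linear speedup is possible with $O(p)$ times the sequential memory [5, 6]. This guarantee does not cover data that outlive their producer. Kaler et al. [10] give a fork-join program whose heap usage under work stealing grows from 1 on one processor to $\Theta(n)$ on two.

Simpson and Burton [17] allow arbitrary allocations and obtain a factor $p$ relative to the *worst* depth-first execution. Theorem 3 is relative to the *best* sequential execution, but it uses knowledge of the whole graph. The bounds of [4, 16] have an additive term proportional to $p$ times the depth, and so give no ratio that depends on $p$ alone.

We know of no earlier result in which the necessary memory ratio is superlinear in $p$ and yet bounded independently of the graph size.

### 2.3 Techniques

We borrow several ideas. Bounding the peak memory from below by its time average is the method of [7, Lemma 1]; the corresponding sum is called cumulative memory in parallel pebbling [2]. The view of memory states as cuts appears in [11, 14]. Suspending a subgraph at a point of low memory goes back to [13]; see also [9, 11]. The growth argument in Lemma 3 resembles the counting used for sparse spanners [1]. The sharing of processors in Lemma 6 follows McNaughton's wrap-around rule [15].

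## 3 Model and objectives

### 3.1 Application model

A task graph $G$ is a directed acyclic graph on $n$ tasks, and task $i$ has processing time $w_i>0$. We write $i\prec j$ if there is a nonempty path from $i$ to $j$. Then $i$ is a *predecessor* of $j$, and $j$ is a *successor* of $i$. Two distinct tasks are *independent* if neither precedes the other. We denote by $W$ the total processing time and by $D$ the largest total processing time of a path.

Each edge $(i,j)$ carries a *file* of size $f_{ij}\ge0$, and transitive edges are allowed. A task $i$ may also have an execution file, written $(i,i)$. The file $(i,j)$ is *live* from the start of $i$ until the end of $j$. For in-trees this is the model of [7], with positive processing times.

A *state* labels each task as waiting, running or finished, in such a way that all predecessors of a started task are finished. Here *started* means running or finished. The memory $\operatorname{mem}(X)$ of a state $X$ is the total size of the files $(i,j)$ with $i$ started and $j$ unfinished.

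### 3.2 Platform model and objectives

The platform has $p$ identical processors. A schedule runs each task $i$ without interruption during an interval $[s(i),s(i)+w_i)$ with $s(i)\ge0$, and respects the order $\prec$. Its *makespan* $C_{\max}$ is its last completion time. Its *peak memory* is the largest total size of the files live at one time.

Let $C^*_{\max}$ be the optimal makespan with unlimited memory, so that $C^*_{\max}\ge\max(W/p,D)$. Let $M_1$ be the optimal peak memory on one processor. A schedule has ratios $(\alpha,\beta)$ if its makespan is at most $\alpha C^*_{\max}$ and its peak memory is at most $\beta M_1$.

We use Graham's bound [8]: a list schedule on $p$ processors has makespan at most $W/p+(1-1/p)D$. It lets us ignore the number of processors while we control the memory.

**Lemma 1.** *Suppose $G$ has a schedule with makespan $T$ and peak memory $M$, on any number of processors. Then it has a schedule on $p$ processors with makespan at most $W/p+(1-1/p)T$ and peak memory at most $M$.*

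*Proof.* Require $j$ to precede $i$ whenever $j$ ends no later than $i$ starts in the given schedule. The longest path of this order has length at most $T$. Take a list schedule for it, and apply Graham's bound.

Fix a time $t$ in the new schedule. Among the tasks started by time $t$, let $i$ have the latest start $t'$ in the old schedule. A task that is unfinished at time $t$ was not required to precede $i$, so it ends after $t'$ in the old schedule. Hence every file live at time $t$ in the new schedule is live at time $t'$ in the old one. ∎

Taking $p=1$ shows that no schedule uses less memory than $M_1$.

### 3.3 Flexible graphs

**Definition 1.** Let $M_2$ be the smallest number $M\ge M_1$ such that any two independent tasks are both running in some state of memory at most $M$. The graph is *$c$-flexible* if $M_2\le cM_1$.

Neither $M_1$ nor $M_2$ depends on the processing times. In-trees are 2-flexible. Indeed, if we run two independent tasks and finish only their predecessors, every live file is used by one of the two. The next lemma shows that $M_2$ is already needed on two processors.

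**Lemma 2.** *Let $\alpha<2$. Suppose that, for every choice of processing times, $G$ has a schedule on two processors with makespan at most $\alpha C^*_{\max}$ and peak memory at most $M$. Then $M\ge M_2$.*

*Proof.* We know that $M\ge M_1$. Give time 1 to two independent tasks, and total time at most $\eta$ to the others, where $\alpha(1+\eta)<2$. Then $C^*_{\max}\le1+\eta$. The schedule has makespan less than 2, so it overlaps the two tasks. ∎

Conversely, Theorem 2 below, with $p=2$, $k=1$ and $\varepsilon=1/2$, gives makespan ratio $7/4$ with memory $O(M_2)$ for all processing times. Up to an absolute constant, $M_2$ is thus the memory needed to guarantee ratio $7/4$ on two processors.

## 4 Inapproximability results

In the following construction, each arc of a butterfly network acts as a precedence constraint that may be violated at the price of one unit of memory. Paths in the butterfly are unique, so two tasks can be overlapped by violating very few arcs. Shortening all paths at once requires violating a constant fraction of the arcs between two levels.

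**Theorem 1.** *Let $k\ge0$, $d\ge1$ and $p$ be integers, and let $0<\eta\le1/4$, with $(k+1)d^k\le\eta p$. There is a task graph with file sizes in $\{0,1\}$, $M_1=1$ and $M_2\le3$, for which every schedule on $p$ processors with peak memory at most $\eta d^{k+1}$ satisfies*
$$C_{\max}\ \ge\ (1-3\eta)(k+2)\,C^*_{\max}.$$

*Proof.* **The graph.** The butterfly has nodes $(h,x)$ with $0\le h\le k$ and $x\in\{1,\dots,d\}^k$. It has an arc from $(h-1,x)$ to $(h,x')$ when $x$ and $x'$ agree outside coordinate $h$. Let $E=d^{k+1}$. There are $E$ arcs between two consecutive levels. There is at most one path between two nodes, since coordinate $h$ can change only on entering level $h$.

The *core* of the task graph consists of the following tasks.

- Each node of the butterfly is a *long* task, of time 1.
- Each arc $a=(u,v)$ gives two tasks $b_a$ and $e_a$, and three edges:
$$b_a\to e_a\ \ (\text{size }1),\qquad b_a\to v\ \ (\text{size }0),\qquad u\to e_a\ \ (\text{size }0).$$

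The arcs themselves are not edges, so the long tasks are pairwise independent.

Let $p'=p-(k+1)d^k\ge(1-\eta)p$. We add $p'E$ *filler* tasks $g_h$, each of time $1/E$. Each $g_h$ sends a file of size 1 to its own task $z_h$. Every core task has an edge of size 0 to every $z_h$. The tasks $b_a$, $e_a$ and $z_h$ have positive times that sum to $\eta$. There are no execution files.

**Optimal peak memory.** Let $\Gamma$ be the butterfly with each arc $a$ subdivided by a vertex, also called $a$. Paths in $\Gamma$ are still unique. Map each core task $i$ to a vertex $\gamma(i)$ of $\Gamma$: a long task goes to its node, and $b_a$ and $e_a$ go to $a$.

Process the core in a topological order of $\Gamma$, with $e_a$ immediately after $b_a$. Then process the pairs $g_h,z_h$ one at a time. At most one unit file is ever live, so $M_1=1$.

**Overlapping two tasks.** Let $i$ and $j$ be core tasks that are independent or equal. Let $U$ be the set of core tasks whose vertex has a path, possibly empty, to $\gamma(i)$ or $\gamma(j)$. This set is closed under predecessors. Declare $i$ and $j$ running. Declare finished every other task of $U$ that is not a successor of $i$ or $j$, and leave all remaining tasks waiting. This is a state.

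Suppose the unit file of arc $a$ is live in this state. Then $b_a\in U$, hence $e_a\in U$. Since $e_a$ is unfinished, we have $i\preceq e_a$ or $j\preceq e_a$. If $i\preceq e_a$, there are two cases:

1. $a=\gamma(i)$.
2. Task $i$ is the tail $u$ of $a$, or is $b_{a'}$ for an arc $a'$ entering $u$. As $\Gamma$ is acyclic, $a$ has no path to $\gamma(i)$, so it has one to $\gamma(j)$. Thus $a$ is the first subdivision vertex after $\gamma(i)$ on the unique path from $\gamma(i)$ to $\gamma(j)$.

The same holds with $i$ and $j$ exchanged. By acyclicity, the second case occurs for at most one of them. The state therefore has memory at most 3, and at most 1 when $i=j$.

To overlap a core task $i$ with a filler task, take the state for $i=j$ and start the filler task. This uses memory at most 2. To overlap two independent tasks outside the core, finish the core and their remaining predecessors. This also uses memory at most 2. No core task is independent of any $z_h$, so $M_2\le3$.

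**Optimal execution time.** First process all tasks $b_a$. Then, in one time unit, process the long tasks on $(k+1)d^k$ processors and the filler tasks on the other $p'$. Finish with the tasks $e_a$ and then the tasks $z_h$. This gives $C^*_{\max}\le1+\eta$.

**Lower bound on the makespan.** Consider a schedule with peak memory at most $\eta E$, and let $T$ be the time at which its last long task ends. For an arc $a=(u,v)$, let
$$\delta_a=\max\{0,\ s(u)+1-s(v)\}.$$
The unit file of $a$ is live throughout $[s(v),s(u)+1)$, which is contained in $[0,T)$. Integrating the memory over $[0,T)$ gives
$$\sum_a\delta_a\le\eta ET.$$

A uniformly random path from level 0 to level $k$ uses each arc with probability $1/E$. So on some such path the values $\delta_a$ sum to at most $\eta T$. Each of its arcs satisfies $s(v)\ge s(u)+1-\delta_a$. Hence $T\ge k+1-\eta T$, that is,
$$T\ge\frac{k+1}{1+\eta}.$$

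No task $z_h$ starts before $T$. Each filler task started before $T$ therefore has a live unit file at time $T$, so there are at most $\eta E$ of them. Filler work of at least $p'-\eta$ remains at time $T$. It follows that
$$C_{\max}\ \ge\ \frac{k+1}{1+\eta}+\frac{p'-\eta}{p}\ \ge\ (k+2)(1-2\eta).$$
Dividing by $1+\eta$ completes the proof. ∎

**Corollary 1.** *The following hold as $p\to\infty$.*

1. *For a fixed integer $k\ge1$ and a fixed $\alpha<k+2$, there are 3-flexible graphs on which makespan ratio $\alpha$ requires memory ratio $\Omega(p^{1+1/k})$.*
2. *For a fixed $a\ge0$, there are 3-flexible graphs on which memory ratio $O(p\log^a p)$ requires makespan ratio $\Omega(\log p/\log\log p)$.*

*Proof.* In both cases let $\rho=(\eta p/(k+1))^{1/k}$ and $d=\lfloor\rho\rfloor$.

For the first statement, fix $\eta\le1/4$ with $(1-3\eta)(k+2)>\alpha$. Then $\eta d^{k+1}=\Omega(p^{1+1/k})$.

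For the second, take $\eta=1/4$ and $k=\lfloor\log p/((a+3)\log\log p)\rfloor$. For large $p$ we have $\rho\ge\frac18\log^{a+3}p\ge2k$, so $d^k\ge\rho^k(1-k/\rho)\ge\rho^k/2$. Hence $\eta d^{k+1}=\Omega(p\log^{a+2}p)$, and Theorem 1 gives a makespan ratio of at least $(k+2)/4$. ∎

The case $k=0$, in which $d$ is arbitrary, shows that for fixed $\alpha<2$ and large $p$ no finite memory ratio is possible.

The proof also shows why some assumption on the graph is needed. Replace the butterfly by a path on $p$ nodes with $E$ parallel arcs between consecutive nodes, and drop the filler tasks. Then $M_1=1$ and $C^*_{\max}\le1+\eta$, while memory $\eta E$ forces a makespan of at least $p/(1+\eta)$. Since $E$ is arbitrary, bounded memory guarantees no speedup. This is the phenomenon found in [5].

## 5 Scheduling algorithms

We now show that the exponents of Corollary 1 cannot be improved (Section 5.1). We then treat series-parallel graphs (Section 5.2).

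### 5.1 Schedules for flexible graphs

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all integers $k,p\ge1$ and all $0<\varepsilon\le1$, every task graph has a schedule on $p$ processors with*
$$C_{\max}\ \le\ \frac Wp+\Big(1-\frac1p\Big)\Big(kD+\varepsilon\frac Wp\Big)\ \le\ (k+1+\varepsilon)\,C^*_{\max}$$
*and with peak memory at most $C\,k^5\,(p/\varepsilon)^{1+1/k}\,M_2$.*

The proof has three stages. We first split any set of independent tasks into $k$ parts, each of which can run in little memory. We deduce a schedule with small average memory. We then turn the average into a peak.

Throughout, $k\ge1$ is an integer and $B>0$ is an upper bound on $M_2$.

#### 5.1.1 Splitting a set of independent tasks

**Lemma 3.** *Let $Q$ be a set of at most $r$ pairwise independent tasks, and let $\lambda=5r^{1/k}B$. Then $Q$ can be partitioned into sets $L_1,\dots,L_k$, possibly empty, such that the tasks of each $L_h$ are all running in some state of memory at most $\lambda|L_h|$.*

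*Proof.* **States as cuts.** Build a network with nodes $i^-$ and $i^+$ for the start and the end of each task $i$. Each file $(i,j)$ gives an arc $i^-\to j^+$ of capacity $f_{ij}$. Add arcs of infinite capacity $i^+\to i^-$ for all $i$, and $j^-\to i^+$ for all $i\prec j$.

Identify a state with the set of starts and ends that have occurred. The states are then exactly the sets of nodes with finite outgoing capacity, and that capacity is their memory.

**The partition.** Let $U_0=Q$. Given $U_{h-1}$, add a source and a sink to the network. For each $u\in U_{h-1}$, add an arc of capacity $\lambda$ from the source to $u^-$, and an infinite arc from $u^+$ to the sink. A finite cut is now a state $X$ in which no task of $U_{h-1}$ is finished. Its capacity is $\operatorname{mem}(X)$ plus $\lambda$ times the number of waiting tasks of $U_{h-1}$.

Take a minimum cut $X$. Let $L_h$ and $U_h$ be the sets of tasks of $U_{h-1}$ that are running and waiting in $X$, respectively. Comparing $X$ with the state in which all tasks wait gives $\operatorname{mem}(X)\le\lambda|L_h|$. It remains to prove that $U_k$ is empty.

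**The flows.** A maximum flow in the $h$-th network saturates the source arcs of the tasks of $U_h$. Decompose it into paths, discarding cycles. For $u\in U_h$ and $v\in U_{h-1}$, let $F_h(u,v)$ be the flow on the paths that enter at $u^-$ and leave at $v^+$. Every row of the matrix $F_h$ sums to $\lambda$.

A path from a node inside a state $Y$ to a node outside $Y$ uses the arc of a file that is live in $Y$. Therefore, for every state $Y$,
$$\sum_{u\text{ started in }Y,\ \ v\text{ unfinished in }Y}F_h(u,v)\ \le\ \operatorname{mem}(Y).\tag{1}$$

**Counting.** Define the Catalan numbers by $\kappa_0=1$ and $\kappa_m=\sum_{i=1}^m\kappa_{m-i}\kappa_{i-1}$. They satisfy $\kappa_m\le4^m$. We claim that every entry of a product $F_{h+m}\cdots F_{h+1}$ of $m$ consecutive matrices is at most $\kappa_mB^m$. For $m=0$ the product is an identity matrix, and the claim holds.

Let $m\ge1$ and fix an entry $(u,v)$. Some state $Y$ of memory at most $B$ has both $u$ and $v$ running. For $u\ne v$ this is Definition 1. For $u=v$, take a state of an optimal sequential schedule.

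The entry is a sum over sequences $u=v_m,v_{m-1},\dots,v_0=v$. For each sequence, let $i\in\{1,\dots,m\}$ be the largest index such that $v_{i-1}$ is unfinished in $Y$. Then $v_i$ is started in $Y$, because it is either $u$ or a finished task.

For a fixed $i$, bound the product of the $m-i$ matrices to the left of $F_{h+i}$ by induction. Do the same for the $i-1$ matrices to its right, and sum over the pair $(v_i,v_{i-1})$ using (1). The entry is thus at most
$$\sum_{i=1}^m\kappa_{m-i}B^{m-i}\cdot B\cdot\kappa_{i-1}B^{i-1}=\kappa_mB^m,$$
which proves the claim.

Suppose $U_k$ is not empty. A row of $F_k\cdots F_1$ sums to $\lambda^k=5^krB^k$. But it has at most $r$ entries, each at most $4^kB^k$. This is a contradiction. ∎

#### 5.1.2 A schedule with small average memory

In this subsection and the next, all tasks have time 1 and the number of processors is unlimited. A schedule is then a map $y$ from tasks to positive integers, called *steps*, with $y(i)<y(j)$ whenever $i\prec j$. Its *area* is the sum of the memory over all steps, namely
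$$\sum_{(i,j)}f_{ij}\,\big(y(j)-y(i)+1\big).$$

**Lemma 4.** *For every integer $r\ge1$, a graph of unit-time tasks has a schedule with at most $k(D+n/r)$ steps and area at most $5r^{1/k}Bn$.*

*Proof.* A list schedule on $r$ processors has at most $D+n/r$ steps. Apply Lemma 3 to the tasks of each step. This gives a list of at most $k(D+n/r)$ states, whose memories sum to at most $5r^{1/k}Bn$. Every task is running in at least one of them.

These states need not belong to a common execution, so we combine them. Let $y(i)$ be the number of states in the list in which $i$ is unfinished. Then $1\le y(i)\le k(D+n/r)$. If $i\prec j$, then $j$ is waiting whenever $i$ is unfinished, and $j$ is running in one more state. Hence $y(i)<y(j)$, and $y$ is a schedule.

Consider a file $(i,j)$. Task $j$ is unfinished in $y(j)$ states, and task $i$ is waiting in at most $y(i)-1$ states. So the file is live in at least $y(j)-y(i)+1$ states. Summing over the files bounds the area. ∎

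#### 5.1.3 From average memory to peak memory

A schedule of small area has few steps of large memory, but those steps may contain almost all the tasks. We therefore delay each task in proportion to its position in a good sequential order. After this delay, tasks that are close in time but far apart in the sequential order are independent. This lets us split a crowded stretch into two independent halves and recurse.

**Lemma 5.** *There is an absolute constant $C_0$ such that, for every real $K\ge1/2$, every graph of unit-time tasks with $M_2\le B$ has a schedule with at most $kD+n/K$ steps and peak memory at most*
$$m(K)=C_0\,k^5K^{1+1/k}B.$$

*Proof.* If $K\le1$, an optimal sequential schedule suffices, provided $C_0\ge4$. For $K>1$, set
$$\delta=\frac1{32k},\qquad\theta=\frac12+4\delta,\qquad r=\Big\lceil\frac{(k+2)K}{\delta}\Big\rceil,\qquad\Lambda=6r^{1/k}B,\qquad H=\frac{\Lambda r}{\delta^2}.$$
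Since $1/2<\theta\le5/8$, we may assume by induction that the lemma holds for $\theta K$.

We will apply it to subsets of the tasks. A subset keeps the induced order, represented by edges of size 0, and the files with both ends in the subset. Restricting states and sequential schedules shows that $M_2\le B$ still holds.

**The delayed schedule.** Let $y$ be the schedule of Lemma 4. Cut an optimal sequential order into blocks of $r$ consecutive tasks, the last one possibly shorter. Number the blocks from 0, and let $x(i)$ be the block of task $i$. Then $t=x+y$ is a schedule with at most $kD+(k+1)n/r$ steps.

There are at most $n/r$ boundaries between blocks, and the files that cross any one of them have total size at most $B$. So the area of $t$ is at most $5r^{1/k}Bn+Bn/r\le\Lambda n$.

Call a step of $t$ *heavy* if its memory exceeds $H$, and *light* otherwise. A *window* is a maximal interval of heavy steps. For a window $I$, let $\ell_I$ be its number of steps and $A_I$ the sum of their memories. Let $V_I$ be its set of tasks and $n_I=|V_I|$. Then
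$$\sum_IA_I\le\Lambda n,\qquad\sum_I\ell_I\le\frac{\Lambda n}{H}=\frac{\delta^2n}{r}.\tag{2}$$

**Splitting a window.** We partition $V_I$ into sets $P$, $Q$ and $Z$ with the following properties.

- (a) $P$ and $Q$ are each closed under predecessors within $V_I$.
- (b) $|P|,|Q|\le(\frac12+\delta)n_I$.
- (c) $|Z|\le r\ell_I/\delta+\delta A_I/\Lambda$.
- (d) The files from $P\cup Q$ to $Z$ have total size at most $2H$.

If $n_I<r/\delta$ or $n_I<\delta A_I/\Lambda$, take $Z=V_I$ and $P=Q=\emptyset$. Otherwise, let $a$ be the first step of $I$. For each integer $g$, define
$$P_g=\{i\in V_I:x(i)<g\},\qquad Q_g=\{i\in V_I:y(i)\le a-g\},$$
and let $Z_g$ be the rest of $V_I$. The sets $P_g$ and $Q_g$ satisfy (a). They are disjoint because $x+y\ge a$ on $V_I$. A task $i\in Z_g$ has $g\le x(i)=t(i)-y(i)<g+\ell_I$. Hence $|Z_g|\le r\ell_I$, which gives (c).

As $g$ increases, $|P_g|$ grows from 0 to $n_I$ by increments of at most $r$. So it lies within $\delta n_I$ of $n_I/2$ for at least $\lfloor2\delta n_I/r\rfloor\ge\delta n_I/r$ values of $g$. All these values satisfy (b).

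A file $(i,j)$ with both ends in $V_I$ has $i\in Q_g$ and $j\notin Q_g$ for exactly $y(j)-y(i)\le t(j)-t(i)$ values of $g$. The sizes of such files, summed over all $g$, thus total at most $A_I$. For one of the values satisfying (b), the files from $Q_g$ to $Z_g$ therefore have total size at most
$$\frac{A_I\,r}{\delta n_I}\le H.$$
The files from $P_g$ to $Z_g$ all cross one block boundary, so they have total size at most $B\le H$. This gives (d).

**The schedule.** Keep the light steps of $t$. Replace each window by the following two phases, shifting the later steps as needed. Each set is scheduled by induction with parameter $\theta K$.

1. Process $P$ and $Q$ concurrently.
2. When both are complete, process $Z$.

By (a), no task of $P$ is comparable with a task of $Q$, and no task of $Z$ precedes a task of $P\cup Q$. The result is therefore a valid schedule.

**Makespan.** A chain in $V_I$ has at most $\ell_I$ tasks. Window $I$ is thus replaced by at most
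$$2k\ell_I+\frac{(\frac12+\delta)n_I+|Z|}{\theta K}$$
steps. By (c) and (2), the sets $Z$ of all windows contain at most $2\delta n$ tasks in total. Using (2) and $2k\delta^2\le1$, the total number of steps is at most
$$kD+\frac{(k+2)n}{r}+\frac{(\frac12+3\delta)n}{\theta K}\ \le\ kD+\frac{\delta n}{K}+\frac{(1-\delta)n}{K}\ =\ kD+\frac nK.$$

**Memory.** A light step has the same tasks before it and after it as in $t$, so its memory is still at most $H$. A file that is live during the replacement of a window $I$ is of at least one of four kinds.

- Its producer is outside $V_I$. It is then live in the light step just before $I$, so these files total at most $H$.
- Its consumer is outside $V_I$. It is then live in the light step just after $I$, so these files total at most $H$.
- It goes from $P\cup Q$ to $Z$. These files total at most $2H$.
- Both its ends are in $P$, both in $Q$, or both in $Z$. At any step, the live files of this kind total at most $2m(\theta K)$.

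The peak memory is therefore at most $4H+2m(\theta K)$. On the one hand,
$$\frac{2m(\theta K)}{m(K)}=2^{-1/k}\Big(1+\frac1{4k}\Big)^{1+1/k}\le e^{(1/2-\ln2)/k}\le1-\frac1{6k}.$$
On the other hand, $r\le97k^2K$ and $(97k^2)^{1/k}\le97$, so
$$H\le6\cdot32^2\cdot97^2\,k^4K^{1+1/k}B.$$
With $C_0=2\cdot10^9$ we obtain $4H\le m(K)/(6k)$, and the peak memory is at most $m(K)$. ∎

#### 5.1.4 Arbitrary processing times

*Proof of Theorem 2.* If $M_2=0$, all files have size 0 and any list schedule will do. Otherwise let $B=M_2$.

For a small $\xi>0$, replace each task $i$ by a chain of $\lceil w_i/\xi\rceil$ unit-time pieces. If $i\prec j$, all pieces of $i$ precede all pieces of $j$. Each file $(i,j)$ now goes from the first piece of $i$ to the last piece of $j$.

A state of $G$ gives a state of the new graph with the same live files, in which we may choose freely which piece of each running task is running. Sequential schedules also carry over with the same peak. Hence the new graph satisfies $M_2\le B$. It has at most $W/\xi+n$ tasks, and its longest path has at most $D/\xi+n$ tasks.

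Apply Lemma 5 with $K=2p/\varepsilon$, and give each step duration $\xi$. The makespan is at most
$$kD+\frac{\varepsilon W}{2p}+(k+1)n\xi,$$
which is at most $kD+\varepsilon W/p$ when $\xi$ is small enough.

Now start each task of $G$ when its first piece starts, and run it without interruption. It ends no later than its last piece. So the precedence constraints hold, and no file is live for longer than before. Lemma 1 then gives the required schedule on $p$ processors, with $C=4C_0$. ∎

Let $\beta_c(\alpha,p)$ be the infimum of the numbers $\beta$ such that every $c$-flexible graph has a schedule with ratios $(\alpha,\beta)$ on $p$ processors.

**Corollary 2.** *For fixed $c\ge3$ and fixed non-integer $\alpha>2$,*
$$\beta_c(\alpha,p)=\Theta\big(p^{\,1+1/(\lfloor\alpha\rfloor-1)}\big).$$

*Proof.* Let $k=\lfloor\alpha\rfloor-1$. Apply Corollary 1, and Theorem 2 with $\varepsilon=\alpha-k-1$. ∎

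The second part of Corollary 1 is also tight when $a\ge6$. With $k=\lceil\log p/\log\log p\rceil$ and $\varepsilon=1$, Theorem 2 gives makespan ratio $O(\log p/\log\log p)$ with memory $O(p\log^6p)\,M_2$.

### 5.2 Schedules for series-parallel graphs

An order is *series-parallel* if it can be built from single tasks by two operations. The *series* composition places all tasks of one order before all tasks of another. The *parallel* composition is the disjoint union. Every nonempty induced suborder of a series-parallel order is series-parallel. In-trees, out-trees and nested fork-join graphs all have such orders. We put no restriction on which comparable tasks exchange files.

**Theorem 3.** *If the order $\prec$ of $G$ is series-parallel, then for every integer $q\ge1$ there is a schedule on $q$ processors with makespan at most $W/q+(1-1/q)D$ and peak memory at most $qM_1$.*

On a platform with $p\ge q$ processors, this schedule has ratios $\alpha=(p+q-1)/q$ and $\beta=q$, so that $\alpha\beta<2p$. By Lemma 2, the case $q=2$ also shows that these graphs are 2-flexible.

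The induction needs more general tasks and platforms. An *instance* is a series-parallel order on tasks with positive times, together with a sequential order $\sigma$ that extends it. Each task allocates a nonnegative amount of memory when it starts, and releases a nonnegative amount when it ends. The memory of a state is the total allocated minus the total released, and may be negative. We use the following notation.

- $\pi$ is the largest memory of a state visited by $\sigma$. The visited states include the initial state, the final state and those between consecutive tasks.
- $\mu$ is the smallest memory of any state.
- $R=\pi-\mu$.

A *profile* consists of a main time interval $J$ and a list of extra intervals $I_1,\dots,I_r\subseteq J$, all half-open. Each interval represents an available processor. Let $N(t)$ be the number of extra intervals that contain $t$. Writing $z^+=\max(z,0)$, the *capacity* of the profile with parameter $D$ is
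$$\operatorname{cap}_D=|J|+\sum_h(|I_h|-D)^+.$$
The capacity does not decrease when $D$ decreases.

**Lemma 6.** *Suppose an instance and a profile satisfy $W\le\operatorname{cap}_D$. Then each task $i$ can be given an interval in $J$ of length at least $w_i$, called its slot, so that the slots respect the order. Moreover, if each task is regarded as running throughout its slot, the following hold.*

1. *At each time $t\in J$, at most $1+N(t)$ tasks are running, and the memory is at most $\pi+N(t)R$.*
2. *If the first task of $\sigma$ allocates nothing, its slot begins where $J$ begins. If the last task of $\sigma$ releases nothing, its slot ends where $J$ ends.*

*Proof.* We use induction on the number $n$ of tasks. If $W\le|J|$, partition $J$ into slots in the order $\sigma$. This covers profiles with no extra interval. It also covers $n=1$, since then $W=D$, and $|J|<D$ would give $\operatorname{cap}_D=|J|<W$.

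**Concatenating segments.** Suppose we cut the sequential execution $\sigma$ into consecutive segments of positive duration. A task may be divided into fragments. Its allocation then goes to the first fragment and its release to the last. Each segment is an instance with at most $n$ tasks and with longest path at most $D$.

A state of a segment extends to a state of the whole instance, in which the earlier segments are complete and the later ones have not begun. This extension adds a constant to the memory. It also sends the states visited by the segment's order to states visited by $\sigma$. So the shifted value of $\pi$ and the value of $R$ for a segment are at most those of the whole instance.

Suppose now that $J$ is partitioned into consecutive parts, and that the conclusion of the lemma holds for each segment on the corresponding part. By Property 2, the slots of consecutive fragments of a task touch, so they merge into one slot. The conclusion then holds for the whole instance.

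**Reduction to $I_1=J$.** Suppose two extra intervals overlap or touch, and neither contains the other. Replace them by their union and their intersection, dropping the latter if it is empty. This preserves $N$ and, by convexity, does not decrease the capacity. The process terminates, because $\sum_h|I_h|^2$ increases and no new endpoint is created.

Now cut $J$ at the endpoints of the maximal extra intervals. The capacities of the parts add up to the total capacity. Each part either has no extra interval or has one equal to its main interval. Cut $\sigma$ into segments whose durations are proportional to these capacities.

By concatenation, it is enough to treat the case $I_1=J$, using the lemma only for instances with fewer tasks. We may also assume $W>|J|$, which implies $n\ge2$ and $|J|>D$. The instance is then a composition of two instances $G_1$ and $G_2$, ordered by the restrictions of $\sigma$. Subscripts below refer to these two instances.

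**Series composition.** Here $D=D_1+D_2$, and $G_1$ and $G_2$ are consecutive segments of $\sigma$. Cut the profile at a time $s$. As $s$ crosses $J$, the capacity of the left part with parameter $D_1$ grows continuously from 0 to at least $W$. Choose $s$ so that it equals $W_1$.

For all lengths $l_1,l_2\ge0$ we have
$$(l_1-D_1)^++(l_2-D_2)^+\ge(l_1+l_2-D)^+.$$
So the right part has capacity at least $W_2$ with parameter $D_2$. Apply induction to both parts and concatenate.

**Parallel composition.** Assume $W_2\le W_1$. Memories add, so $\mu=\mu_1+\mu_2$. Let $\nu\ge\mu_2$ be the smallest memory of a state of $G_2$ visited by $\sigma_2$. Looking at the moments when $G_1$ and $G_2$ reach their peaks in $\sigma$ gives $\pi\ge\pi_1+\nu$ and $\pi\ge\pi_2+\mu_1$. Therefore
$$R_1,R_2\le R,\qquad\pi_1+\nu\le\pi,\qquad\pi_1+\pi_2\le\pi+R.\tag{3}$$

*Case 1: $W_2>|J|$.* Give $J$ to $G_1$ and $I_1$ to $G_2$ as their main intervals. The intervals $I_2,\dots,I_r$ contribute at least $W-2|J|+D$ to the capacity. Give some of them to $G_1$, cutting at most one in two, so that they contribute exactly $W_1-|J|$. The cut loses at most $D$. The remaining intervals thus contribute at least $W_2-|J|$, and we give them to $G_2$.

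Apply induction to both instances. We have $N=1+N_1+N_2$, so at most $1+N(t)$ tasks run at time $t$. By (3), the memory is at most
$$\pi_1+\pi_2+(N(t)-1)R\le\pi+N(t)R.$$
Property 2 is inherited from $G_1$ and $G_2$.

*Case 2: $W_2\le|J|$.* Choose a prefix of $\sigma_2$, made of whole tasks, after which the memory of $G_2$ is $\nu$. Such a prefix exists because finishing a running task does not increase the memory.

If $G_2$ contains the first task of $\sigma$ and that task allocates nothing, we may choose the prefix to include it. If $G_2$ contains the last task of $\sigma$ and that task releases nothing, we may choose the prefix to exclude it. These two tasks are distinct, so the choices are compatible.

Process the prefix sequentially at the very beginning of $I_1$, and the rest of $G_2$ sequentially at the very end of $I_1$. Give $G_1$ the original profile, with $I_1$ replaced by its unused middle part. The capacity drops by at most $W_2$, so induction applies to $G_1$.

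During the middle part, $N_1=N$ and no task of $G_2$ runs. The memory is then at most $\pi_1+N(t)R_1+\nu$. At all other times, $N_1=N-1$ and one task of $G_2$ runs. The memory is then at most $\pi_1+(N(t)-1)R_1+\pi_2$. By (3), both quantities are at most $\pi+N(t)R$, which gives Property 1. Property 2 follows from induction and from the choice of the prefix. ∎

*Proof of Theorem 3.* Let each task allocate the files it produces and release the files it consumes, its execution file counting as both. Let $\sigma$ be an optimal sequential order. Then $\mu=0$ and $\pi=R=M_1$.

Let $T=W/q+(1-1/q)D\ge D$. Take $J=[0,T)$ and $q-1$ extra intervals equal to $J$. The capacity is $T+(q-1)(T-D)=W$. Lemma 6 gives slots of which at most $q$ overlap at any time, with memory at most $qM_1$.

These slots can be assigned to $q$ processors. Running each task at the beginning of its slot can only release memory earlier. ∎

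## 6 Conclusion

We have determined how far the bound $\alpha\beta\ge p$ of [7] can be strengthened on two classes of graphs that contain trees. On series-parallel graphs it is within a factor 2 of what can be achieved. On $c$-flexible graphs with $c\ge3$, no constant makespan ratio can be guaranteed with memory linear in $p$. The best memory ratio there is $\Theta(p^{1+1/k})$ when $k+1<\alpha<k+2$. The upper bound also shows that the memory needed to exploit two processors, for all processing times, controls the memory needed on any number of processors, whatever the size of the graph.

Several questions remain. At an integer ratio $\alpha=k+1\ge3$, our results only place the exponent between $1+1/k$ and $1+1/(k-1)$. The case $\alpha=2$ is not settled either. Theorem 2 starts from an optimal sequential order and has a very large constant, so an efficient version with small constants would be valuable. Finally, each file has a single consumer in our model, and we do not know whether Theorem 3 holds for files shared by several tasks.
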